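# Can a Market Learn When to Say No?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A job seeker who adaptively revises a single number learns to search optimally against a fixed wage distribution (Evans, Evans and McGough, 2021). We give this rule to every worker and firm in a search economy with finitely many types, quadratic meetings, Nash bargaining, and beliefs shared within each type. For any discount factor, separation rate and bargaining weight in $(0,1)$, every smooth inward-pointing vector field on a cube is approximated arbitrarily well by the learning dynamics of some such economy. In one economy the steady state is unique, yet under decreasing gain beliefs almost surely fail to converge and sectoral unemployment oscillates forever. Computing an approximate steady state is PPAD-complete. The economies we construct are extremely heterogeneous. If the pools of searchers are instead exogenous, decreasing-gain learning always converges.

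JEL Classifications: C62; C78; D83; J64

Key Words: Search and matching; Learning; E-stability; Sonnenschein–Mantel–Debreu theorem; Computational complexity

## 1 Introduction

We ask whether workers and firms who learn from experience which matches to refuse will arrive at a search equilibrium. Evans, Evans and McGough (2021) (EEM) answer the corresponding question for one worker in the model of McCall (1970). Their worker keeps an estimate of the value of search, accepts the offers that beat it, and revises it as she observes new offers. She becomes optimal with probability one, whatever her initial estimate. EEM take the offer distribution as given and leave general equilibrium for future research.

There are good grounds for expecting their result to survive. With transferable utility, the frictionless matching market is a linear program (Shapley and Shubik, 1971), and a simple wage adjustment process solves it (Crawford and Knoer, 1981). There are no income effects, which are the usual source of instability in general equilibrium.

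We show that, once search frictions are present, no general convergence theorem is possible. Our laboratory is a discrete-time version of the model of Shimer and Smith (2000), with match-specific output as in Pissarides (1985). It has fixed populations of finitely many risk-neutral types, a quadratic meeting technology with pair-specific contact rates, and Nash bargaining. The members of a type share their observations and update by the EEM rule. All types use the same decreasing gain.

Our main result, Theorem 1, says that anything goes. Fix the discount factor, the separation rate and the bargaining weight, and choose any smooth vector field on $[0,1]^d$ that points inward on the boundary. There is an economy with $d$ sectors, plus a fringe of arbitrarily small mass, in which the sectoral rejection rates asymptotically follow an arbitrarily close approximation of that vector field. Theorem 2 applies this to obtain an economy whose only steady state is learned with probability zero, from every admissible initial condition.

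The source of these results is the depletion of the pools of searchers. If the pools are held fixed, learning converges however heterogeneous agents are (Proposition 1). When the pools respond to matching decisions, one group's refusals change who is available to other groups. This effect passes from type to type, as do effects on bargained wages. But each agent receives only a share of a match surplus, so wage effects die out faster. A long chain of types therefore carries influence essentially in one direction, and such chains can be combined to produce any feedback.

In Section 5 we ask whether a better learning rule would help. Theorem 3 shows that finding a steady state to within a small constant error is PPAD-complete. Unless that class is tractable, no efficiently computable learning process quickly reaches equilibrium in every search economy.

Our economies are built to order. Masses and outputs range over many orders of magnitude, and the fringe is small in population but not in output. The results show what the structure of the model fails to imply. They do not show that calibrated models cycle.

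Several authors have studied learning in equilibrium search. Singleton and Schaefer (2015) find that the unique equilibrium of a Mortensen–Pissarides model is always E-stable. Gelastopoulos (2026) proves global convergence when heterogeneous agents adjust their selectivity toward target matching rates and matching does not deplete the pools. Gonzalez and Shi (2010) study rational learning about one's own job-finding ability. Hopkins and Seymour (2002) show that dispersed-price equilibria can be unstable under learning. Under rational expectations, feedback through the pools can produce multiple steady states (Burdett and Coles, 1997) and cycles (Diamond and Fudenberg, 1989). We know of no earlier result showing that learning dynamics in this model are unrestricted, or that its equilibria are PPAD-hard to compute.

Theorem 1 is in the tradition of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974), and Theorem 2 is a counterpart of the example of Scarf (1960). The idea of placing arbitrary dynamics on an attracting surface is due to Smale (1976). Andrade, Frongillo and Piliouras (2021) prove an approximation theorem of this kind for learning in matrix games. These constructions draw on freedom in preferences or payoff interactions that is absent here, since the two parties to a match split one surplus in fixed proportions. The chains are our way around that restriction.

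On complexity, Lock, Qiu and Teytelboym (2024) obtain PPAD-completeness for frictionless matching with income effects. Immorlica, Lucier, Manshadi and Wei (2021) show that designing a welfare-maximizing search platform is NP-hard. Our result concerns finding any equilibrium of a given economy with transferable utility.

Section 2 describes the economy and Section 3 introduces learning. Section 4 contains the main results, Section 5 treats complexity, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 The Model and Search Equilibrium

Time is discrete. There is a finite set $I$ of types, each consisting either of workers or of one-job firms. Type $i$ is a continuum of mass $n_i>0$. Utility is linear and the discount factor is $\beta$. Payoffs and output are measured net of the flow payoffs of the unmatched.

In each period an agent of type $i$ is put in contact with a random agent of type $j$ with probability $\lambda_{ij}$. If both are unmatched, they meet and draw an output $y$ from a distribution $F_{ij}=F_{ji}$. If they agree to match, they produce $y$ in that period and in each further period that they stay together. Each match is destroyed at the end of a period with probability $\alpha$. The bargaining weight $\eta_i$ equals $\eta$ for workers and $1-\eta$ for firms.

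**Assumption A:**

1. $\alpha,\beta,\eta\in(0,1)$.
2. $n_i\lambda_{ij}=n_j\lambda_{ji}$ and $\sum_j\lambda_{ij}\le1$, with $\lambda_{ij}=0$ for types on the same side.
3. Each $F_{ij}$ has compact support and a bounded density.

An *economy* is a specification satisfying Assumption A. We write

$$\phi=\frac1{1-\beta(1-\alpha)},\qquad \Delta=\beta(1-\alpha)\phi,\qquad k=\frac{1-\alpha}{\alpha},$$

$$a_{ij}=k\lambda_{ij},\qquad \kappa_i=\eta_i\Delta/k=\eta_i\alpha\beta\phi<\eta_i .$$

For $y\sim F_{ij}$, let $P_{ij}(r)=\Pr(y>r)$ and $S_{ij}(r)=E(y-r)^+$. Let $\bar y$ be the largest possible value of $|y|$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces.

Suppose that type $i$ attaches value $Q_i$ to starting a period unmatched. As in EEM, the value of being offered the flow payoff $w$ is

$$V(w,Q_i)=\max\{\beta Q_i,\ \phi w+\alpha\beta\phi Q_i\}=\beta Q_i+\phi(w-R_i)^+ ,\tag{1}$$

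where $R_i=\beta(1-\beta)(1-\alpha)Q_i$ is the reservation payoff. A searcher who meets nobody has value $\beta Q_i$. We refer to the vector $R$ as beliefs. Under Nash bargaining a pair matches if $y>R_i+R_j$, and $i$ then receives $w=R_i+\eta_i(y-R_i-R_j)$.

Let $u_i$ be the fraction of type $i$ that starts a period unmatched. At constant beliefs, the flows into and out of the pools balance when

$$u_i=\frac1{1+(\mathbf Au)_i},\qquad \mathbf A_{ij}=a_{ij}P_{ij}(R_i+R_j).\tag{2}$$

Our first lemma is a version of the fundamental matching lemma of Shimer and Smith (2000); see also Lauermann, Nöldeke and Tröger (2020).

**Lemma 1.** *For every nonnegative matrix $\mathbf A$ with row sums at most $k$, the equations $u_i=1/(1+(\mathbf Au)_i)$ have a unique solution in $[0,1]^I$. The solution is smooth in $\mathbf A$, and Lipschitz in $\mathbf A$ with constant $1/\alpha$.*

Write $\bar u(R)$ for the solution of (2). Beliefs are correct when each $Q_i$ equals the expected value of a period of search. By (1), this is the condition $R=T(R)$, where

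$$T_i(R)=\kappa_i\sum_j a_{ij}\,\bar u_j(R)\,S_{ij}(R_i+R_j).\tag{3}$$

A *steady-state equilibrium* is thus a fixed point of the T-map (3). One exists, because $T$ is continuous and maps $[0,\Delta\bar y]^I$ into itself.

## 3 Boundedly Optimal Search

### 3.1 Learning in real time

In period $t$ agents act on their current beliefs $R_t$ as if these were permanent. Existing matches are renegotiated, and those with $y\le R_{it}+R_{jt}$ dissolve. Let $q_{it}$ be the fraction of type $i$ whose match dissolves in this way. These agents resume search in the next period, so

$$u_{i,t+1}=\alpha+(1-\alpha)\Big[u_{it}\Big(1-\sum_j\lambda_{ij}u_{jt}P_{ij}(R_{it}+R_{jt})\Big)+q_{it}\Big].\tag{4}$$

Each type observes the period-$t$ outcomes of $N\ge1$ of its searchers. The observations are independent within and across types, given the past. The type then applies the EEM rule, moving $Q_{it}$ a fraction $\gamma_{t+1}$ of the way toward the sample mean of the values (1). In terms of reservation payoffs,

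$$R_{i,t+1}=R_{it}+\hat\gamma_{t+1}\big(\eta_i\Delta\hat S_{it}-R_{it}\big),\qquad \hat\gamma_t=(1-\beta)\gamma_t .\tag{5}$$

Here $\hat S_{it}$ is the sample mean of the surplus $(y-R_{it}-R_{jt})^+$, counted as zero when there is no meeting.

**Assumption B:** The initial state is given, $R_0\ge0$, and output among initial matches has a bounded density.

**Assumption C:** The gains $\gamma_t\in(0,1)$ are deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

**Lemma 2.** ***(Mean dynamics)*** *Under Assumptions A–C, beliefs are nonnegative and bounded. There is a deterministic square-summable sequence $e_t$ such that $\|u_t-\bar u(R_t)\|\le e_t$ and*

$$R_{t+1}=R_t+\hat\gamma_{t+1}\big(T(R_t)-R_t+\xi_{t+1}+\rho_t\big),\qquad\|\rho_t\|\le e_t,\tag{6}$$

*where $\xi_t$ is a bounded martingale difference sequence.*

Learning is therefore governed by the E-stability equation (Evans and Honkapohja, 2001)

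$$\dot R=T(R)-R.\tag{7}$$

To make this precise, put $\tau_t=\hat\gamma_1+\dots+\hat\gamma_t$. We say that a sequence $v_t$ *tracks* a differential equation with flow $\Phi$ if, for every horizon $H$,

$$\max\big\{\|v_{t'}-\Phi_{\tau_{t'}-\tau_t}(v_t)\|:\ \tau_t\le\tau_{t'}\le\tau_t+H\big\}\to0\quad\text{as }t\to\infty .$$

### 3.2 Learning with exogenous pools

Two things distinguish (5) from learning in the McCall model. Wages depend on the beliefs of others, and so do the pools. The first causes no difficulty.

**Proposition 1.** ***(Exogenous pools)*** *Suppose that $u_{it}$ and $\bar u_i(R)$ are replaced by constants $u_i\in(0,1]$. Under Assumptions A–C, $T$ has a unique fixed point, and $R_t$ converges to it almost surely.*

The reason is reciprocity. Type $i$ affects type $j$ through the same surplus by which $j$ affects $i$, and (7) consequently descends a convex function.

## 4 Learning with Endogenous Pools

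### 4.1 Preliminaries

A *sector* consists of a worker type $s$ and a firm type $s'$, each of unit mass, with $\lambda_{ss'}=1/2$ and output uniform on an interval $[\underline y_s,\underline y_s+1]$. Define

$$z_s=R_s+R_{s'}-\underline y_s ,$$

and let $[z_s]$ be the nearest point of $[0,1]$. Then $[z_s]$ is the sector's *rejection rate*, the fraction of its meetings that end in a no.

In an isolated sector, steady-state unemployment is the positive solution $\psi=\psi(z_s)$ of

$$\psi\big(1+\tfrac k2(1-[z_s])\psi\big)=1 .$$

The function $\psi$ is an increasing diffeomorphism from $[0,1]$ onto $[\psi(0),1]$.

We consider economies with $d$ sectors and finitely many other types, which form the *fringe*. Let $Z=[0,1]^d$. We use affine coordinates $(z,x)$ for beliefs, where $x$ lists rescaled beliefs of all types other than the sectors' workers. The coordinates of the point $T(R)$ are written $(T^z,T^x)$.

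### 4.2 Which maps are T-maps?

**Proposition 2.** ***(Arbitrary T-maps)*** *Fix $\alpha,\beta,\eta\in(0,1)$, a $C^1$ map $G:Z\to(0,1)^d$, and $\delta>0$. There is an economy with $d$ sectors and a fringe of mass less than $\delta$, with coordinates $(z,x)$ and a box $K=Z\times X$, such that:*

1. *$T(K)\subset K$, and every solution of (7) starting from $R\ge0$ enters $K$. The entry time is bounded on bounded sets.*
2. *On $K$ the map $T$ is smooth, $\|D_xT^x\|\le4/5$, and each of*
$$\|T^z-G\|,\quad\|D_zT^z-DG\|,\quad\|D_xT^z\|,\quad\|D_zT^x\|,\quad|\bar u_s-\psi(z_s)|$$
*is at most $\delta$.*

The fringe consists of chains of types, alternately workers and firms. The first type in a chain matches with members of the sectors, the second matches with the first, and so on. The last is a firm type that occasionally offers a very good job to the workers of a target sector. Sectoral unemployment determines the first pool, which determines the second, and eventually the availability of the good job. If each link has contact intensity $a_{ij}=\theta$, this signal shrinks by a factor of roughly $\theta$ per link. A sufficiently productive final job makes up the loss.

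That job also raises the reservation payoff of the last type, and this disturbs wages all the way back along the chain. At each link, however, the disturbance is multiplied by a bargaining share as well as by $\theta$. Two consecutive shares have product $\eta(1-\eta)\le1/4$. In a long chain the wage effect is therefore negligible relative to the signal.

### 4.3 Anything goes

A vector field $g$ on $Z$ *points inward* if $g_s>0$ where $z_s=0$ and $g_s<0$ where $z_s=1$.

**Theorem 1.** ***(Anything goes)*** *Fix $\alpha,\beta,\eta\in(0,1)$ and an inward-pointing $C^1$ vector field $g$ on $Z$. There is $c>0$ such that, for every $\varepsilon>0$, there exist an economy with $d$ sectors and a fringe of mass less than $\varepsilon$, and a Lipschitz vector field $\tilde g$ on $\mathbb R^d$, with the following properties.*

1. *On $Z$, both the supremum and the Lipschitz constant of $\tilde g-g$ are at most $\varepsilon$.*
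2. *There is a Lipschitz graph $\mathcal M=\{(z,h(z)):z\in Z\}$ that is forward invariant under (7) and attracts every solution starting from $R\ge0$. On $\mathcal M$, equation (7) reduces to*
$$\dot z=c\,\tilde g(z).\tag{8}$$
*The steady-state equilibria are exactly the points of $\mathcal M$ with $\tilde g(z)=0$.*
3. *Under Assumptions B and C, almost surely $R_t$ approaches $\mathcal M$, $z_t$ tracks (8), and $\limsup_t|u_{st}-\psi(z_{st})|\le\varepsilon$ for every sector $s$.*

The field $g$ may have many rest points, cycles or a strange attractor. Any feature of it that survives small Lipschitz perturbations appears in the E-stability equation of a search economy. This is so at any given $\alpha$ and $\beta$, including EEM's calibrated values, and with equal bargaining weights.

### 4.4 Never learning when to say no

**Theorem 2.** ***(An unlearnable equilibrium)*** *For all $\alpha,\beta,\eta\in(0,1)$ there is an economy, with two sectors and a fringe of arbitrarily small mass, that has exactly one steady-state equilibrium $R^*$ and the following properties.*

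1. *Under Assumptions B and C, almost surely $\liminf_t\|T(R_t)-R_t\|>0$ and, for $s=1,2$,*
$$\liminf_t u_{st}\le\psi(1/3)<\psi(2/3)\le\limsup_t u_{st}.$$
2. *$DT(R^*)$ has a real eigenvalue greater than one.*

Part 1 holds even if the economy starts at its steady state. Although the gain vanishes and fundamentals never change, agents remain wrong about the value of search. At $\alpha=0.03$, sectoral unemployment swings by more than eight percentage points.

Part 2 shows that the instability does not come from the way (5) weights past data. Consider any scheme $R_t=\sum_{r=1}^{\bar r}\pi_rT(R_{t-r})$ with real weights that sum to one. If $\mu>1$ is the eigenvalue, then $\mu\sum_r\pi_r\zeta^{-r}=1$ has a root $\zeta>1$ by the intermediate value theorem. So $R^*$ is linearly unstable under every such scheme.

## 5 Application: the complexity of search equilibrium

Call $R\ge0$ an *$\varepsilon$-equilibrium* if $\|T(R)-R\|\le\varepsilon\bar y$. The class PPAD contains the computation of approximate Brouwer fixed points and Nash equilibria, and it is widely believed to be intractable.

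**Theorem 3.** ***(Complexity)*** *Fix rational $\alpha,\beta,\eta\in(0,1)$. There is a constant $\varepsilon>0$ for which the following problem is PPAD-complete: given an economy with rational data and uniform output distributions, find an $\varepsilon$-equilibrium. It remains hard when each type has contact with at most four other types and all masses lie within a constant ratio.*

The constant is very small, but it does not depend on the number of types.

**Corollary 1.** *With $\alpha,\beta,\eta,\varepsilon$ as in Theorem 3, consider any learning process whose first $t$ periods can be simulated in time polynomial in $t$ and the size of the economy. Suppose that in every such economy it visits an $\varepsilon$-equilibrium within polynomially many periods, with probability at least $1/2$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

The corollary allows agents to know the whole economy, to remember its history and to communicate.

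## 6 Conclusions

One adaptively revised number suffices for a worker who faces a fixed wage distribution, and for a bargaining market with fixed pools of searchers. When matching depletes the pools, the same rule can approximate any inward-pointing smooth dynamics, and it can miss a unique steady state with probability one. A general convergence theorem for this model must therefore restrict the pattern of contacts or outputs.

We have not treated free entry, constant-returns matching, constant gain, or differences in beliefs within a type. Nor do we know how little heterogeneity suffices for instability, which is the question that matters most for quantitative work.

## Appendix A: Proofs of results in Sections 2 and 3

We use the following result from Benaïm (1999, Propositions 4.1 and 4.2, Remark 4.5, Corollary 5.4 and Theorem 5.7).

**Fact A.** *Let $f$ be a Lipschitz vector field, and let the bounded sequence $v_t$ satisfy $v_{t+1}=v_t+\hat\gamma_{t+1}(f(v_t)+\xi_{t+1}+\rho_t)$. Suppose that Assumption C holds, $\xi_t$ is a bounded martingale difference sequence, and $\rho_t\to0$ almost surely. Then almost surely $v_t$ tracks $\dot v=f(v)$, and its set of limit points is compact and invariant. If that set meets the basin of an attractor, it is contained in the attractor.*

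The map $T$ is locally Lipschitz. Since beliefs stay bounded, we may modify it outside a large box when applying Fact A.

**Proof of Lemma 1.** Any solution lies in $[\alpha,1]^I$, because $1/(1+k)=\alpha$. In the variables $v=\log u$, solutions are the fixed points of $v\mapsto-\log(1+\mathbf Ae^v)$ on $[\log\alpha,0]^I$. The absolute row sums of its Jacobian are

$$\frac{(\mathbf Ae^v)_i}{1+(\mathbf Ae^v)_i}\le\frac{k}{1+k}=1-\alpha,$$

so it is a contraction. Replacing $\mathbf A$ by $\mathbf A'$ changes the map by at most $\|\mathbf A-\mathbf A'\|$. Hence it changes $v$, and also $u$, by at most $\|\mathbf A-\mathbf A'\|/\alpha$. Smoothness follows from the implicit function theorem. ■

**Proof of Lemma 2.** By induction, $R_{i,t+1}$ is a convex combination of $R_{it}\ge0$ and a number in $[0,\Delta\bar y]$. Beliefs are thus nonnegative and bounded, and $\|R_{t+1}-R_t\|=O(\gamma_{t+1})$.

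In each period the output density of existing matches receives a bounded inflow and is multiplied by at most $1-\alpha$, so it stays bounded. Every match inherited in period $t\ge1$ has $y>R_{i,t-1}+R_{j,t-1}$. Therefore $q_{it}=O(\gamma_t)$.

Fix $R$ and set $q=0$ in (4). The resulting map of $u$ has fixed point $\bar u(R)$. The absolute entries in column $j$ of its Jacobian, weighted by masses, sum to

$$(1-\alpha)\Big[n_j\Big(1-\sum_i\lambda_{ji}u_iP_{ij}\Big)+\sum_in_i\lambda_{ij}u_iP_{ij}\Big]=(1-\alpha)n_j .$$

The map is therefore a contraction in the norm $\sum_in_i|u_i|$. Since $\bar u$ is Lipschitz, the distance $D_t$ between $u_t$ and $\bar u(R_t)$ in this norm satisfies, for $t\ge1$,

$$D_{t+1}\le(1-\alpha)D_t+C(\gamma_t+\gamma_{t+1})$$

with a deterministic constant $C$. The convolution of a geometric sequence with a square-summable sequence is square summable, which gives $e_t$.

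Finally, the conditional mean of $\eta_i\Delta\hat S_{it}$ is (3) with $u_t$ in place of $\bar u(R_t)$. This gives (6), after multiplying $e_t$ by a constant. ■

**Proof of Proposition 1.** Define

$$W(R)=\sum_i\frac{n_iu_i}{2\kappa_i}R_i^2+\frac12\sum_{i\text{ worker}}\sum_{j\text{ firm}}n_ia_{ij}u_iu_j\,E\big[((y-R_i-R_j)^+)^2\big].$$

This function is $C^1$ and strongly convex. Since $n_ia_{ij}=n_ja_{ji}$,

$$\partial W/\partial R_i=(n_iu_i/\kappa_i)\big(R_i-T_i(R)\big).$$

Its minimizer is thus the only fixed point of $T$, and $W$ strictly decreases along all other solutions of (7). The minimizer is consequently the only nonempty compact invariant set. Equation (6) holds with $\rho_t=0$, so Fact A applies. ■

## Appendix B: Proofs of results in Section 4

Let $\theta=\min\{1/12,k/2\}$. Call a function $L$ on $[0,1]^d$ *admissible* if it is a constant plus finitely many terms

$$\frac{\omega}{1+p\cdot u},\qquad\omega\ne0,\quad p\ge0,\quad\sum_sp_s\le\theta/2.\tag{9}$$

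Write $\psi(z)=(\psi(z_1),\dots,\psi(z_d))$ and

$$\chi(z_s)=\frac\Delta2\,\psi(z_s)\int_0^1(v-z_s)^+dv .$$

Then $\chi(z_s)\ge\chi([z_s])\ge0$. For $z_s\ge0$ we have $\chi(z_s)=\chi([z_s])\le\Delta/4$.

**Lemma B.1.** *Let $L_1,\dots,L_d$ be admissible and let $\delta>0$. There are an economy with $d$ sectors and a fringe of mass less than $\delta$, a positive vector $\bar R$, and a number $\bar z>1$ with the properties below. Here $x_i=R_i/\bar R_i$, and $\mathcal B$ is the box $\{\|z\|\le\bar z,\ 0\le x_i\le4/5\}$.*

*(a) $0\le T(R)\le\frac34\bar R$ for all $R\ge0$, and $\{0\le R\le\frac45\bar R\}\subset\mathcal B$.*

*(b) On $\mathcal B$, both $|\bar u_s-\psi(z_s)|$ and $|T^z_s-\chi(z_s)-L_s(\psi(z))|$ are at most $\delta$.*

*(c) On $\mathcal B\cap\{z\in Z\}$, $T$ is smooth and the derivative of $T^z_s-\chi(z_s)-L_s(\psi(z))$ has norm at most $\delta$. On this set, moreover, $0\le T^x_i\le4/5$, $\|D_xT^x\|\le4/5$ and $\|D_zT^x\|\le C_1$, where $C_1$ depends only on $\alpha$ and $\beta$.*

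**Proof.** *Step 1: the signal.* Let $f(v)=1/(1+\theta v)$. By induction its $\ell$-th iterate is

$$f^\ell(v)=A_\ell+\frac{B_\ell}{1+\theta_\ell v},$$

where $A_1=0$, $B_1=1$, $\theta_1=\theta$ and

$$A_{\ell+1}=A_\ell+B_\ell,\qquad B_{\ell+1}=-\frac{\theta_\ell}{1+\theta_\ell}B_\ell,\qquad\theta_{\ell+1}=\frac\theta{1+\theta_\ell}.$$

Thus $\theta/(1+\theta)\le\theta_\ell\le\theta$, the sign of $B_\ell$ is $(-1)^{\ell-1}$, and

$$|B_\ell|\ge\Big(\frac\theta{1+2\theta}\Big)^{\ell-1}\ge\Big(\frac{6\theta}7\Big)^{\ell-1}.\tag{10}$$

*Step 2: the economy.* For each term (9) of each $L_s$ we add a chain of new types $j_1,\dots,j_\ell$, with *target* $s$. Its length $\ell\ge2$ is odd if $\omega>0$ and even if $\omega<0$. The types alternate sides, and $j_\ell$ is a firm type. Type $j_m$ has mass $\nu^m$, where $\nu>0$ will be chosen last. We abbreviate $\eta_{j_m},\kappa_{j_m},x_{j_m}$ to $\eta_m,\kappa_m,x_m$.

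Put $\tilde p=p/\theta_\ell$, so that $\sum_r\tilde p_r\le1$. Define

$$Y^*=\frac{\omega}{\kappa_sB_\ell}>0,\qquad Y_{\ell+1}=\frac{Y^*}\theta,\qquad Y_m=\tfrac32\eta_m\theta Y_{m+1}\quad(1\le m\le\ell).$$

The links of the chain are listed below. On each link, output is uniform on an interval of length one.

| Link $(i,j)$ | $a_{ij}$ | $a_{ji}$ | Highest output |
|---|---|---|---|
| $j_1$ and the opposite-side type of each sector $r$ | $\theta\tilde p_r$ | $\nu\theta\tilde p_r$ | $\nu^{-1}Y_1$ |
| $j_m$ and $j_{m-1}$, for $2\le m\le\ell$ | $\theta$ | $\nu\theta$ | $\nu^{-m}Y_m$ |
| $j_\ell$ and the target's workers | $\nu$ | $\nu^{\ell+1}$ | $\nu^{-\ell-1}Y^*$ |

The only other contacts are those within sectors. We have $n_ia_{ij}=n_ja_{ji}$, and row sums are at most $k/2+O(\nu)$. So Assumption A holds for small $\nu$.

Let $\underline y_s$ be the sum of $\kappa_sY^*A_\ell$ over the chains with target $s$, less the constant term of $L_s$.

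Since consecutive bargaining weights have product at most $1/4$, inequality (10) gives

$$Y_1=\Big(\frac32\Big)^{\ell}\theta^{\ell-1}Y^*\prod_{m=1}^\ell\eta_m\le\frac{3|\omega|}{2\kappa_s}\Big(\frac78\Big)^{\ell-1}.\tag{11}$$

*Step 3: bounds.* Set $\bar R_{j_m}=\nu^{-m}Y_m$. When $R\ge0$, the surplus on a chain link is at most its highest output. Hence

$$T_{j_m}\le\nu^{-m}\kappa_m\theta(Y_m+Y_{m+1})\le\big(\tfrac1{12}+\tfrac23\big)\bar R_{j_m}=\tfrac34\bar R_{j_m}.$$

Likewise $T_s$ and $T_{s'}$ are at most $1+k(|\underline y_s|+1)+\sum(Y_1+Y^*)$, where the sum is over the chains linked to sector $s$. Let $\bar R_s=\bar R_{s'}$ be twice this number, and let $\bar z=\max_s(2\bar R_s+|\underline y_s|)$. These numbers do not depend on $\nu$, and (a) holds.

On $\mathcal B$, the two reservation payoffs on a link with highest output $\nu^{-m}Y_m$ sum to at most $\nu^{-m}(\frac45Y_m+O(\nu))$. On a final link they sum to $O(\nu^{-\ell})$. For small $\nu$, therefore, every meeting on every chain link is accepted throughout a neighborhood of $\mathcal B$. On such a link $P_{ij}=1$, and $S_{ij}$ equals mean output less $R_i+R_j$.

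*Step 4: the limit $\nu\to0$.* On $\mathcal B$, the entries of $\mathbf A$ are $\frac k2(1-[z_s])$ within sectors and the tabulated $a_{ij}$ elsewhere. By (3) and Step 3, $T^z$ and $T^x$ are polynomials in $\nu$, $z$, $x$, $\bar u$ and the integrals $\int_0^1(v-z_s)^+dv$. In particular, no negative power of $\nu$ remains.

Lemma 1 applies also at $\nu=0$. It follows that $\bar u$, $T^z$ and $T^x$ are within $O(\nu)$ of their values at $\nu=0$, uniformly on $\mathcal B$. Where $z\in Z$ they are jointly smooth in $(\nu,z,x)$, so there the convergence is in $C^1$.

At $\nu=0$, equation (2) is triangular. Its solution is

$$\bar u_s=\bar u_{s'}=\psi(z_s),\qquad\bar u_{j_m}=v_m\equiv f^m(v_0),\qquad v_0=\tilde p\cdot\psi(z).$$

Each $v_m$ lies in $[0,1]$, and its Lipschitz constant in $z$ is at most that of $\psi$, which we call $C_\psi$.

The final link of a chain contributes to $T_s$ the amount

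$$\kappa_sY^*v_\ell=\kappa_sY^*A_\ell+\frac\omega{1+p\cdot\psi(z)}.$$

The within-sector link contributes $\chi(z_s)$ to $T_s+T_{s'}$. By the choice of $\underline y_s$, at $\nu=0$ we have

$$T^z_s=\chi(z_s)+L_s(\psi(z))+\sum\kappa\,\theta\tilde p_s\,v_1Y_1(1-x_1).\tag{12}$$

The sum is over the chains whose first type is linked to sector $s$, and $\kappa$ is $\kappa_s$ or $\kappa_{s'}$ as appropriate. This sum and its derivative are bounded by $(1+C_\psi)\sum Y_1$. By (11) we can take the chains long enough to make this less than $\delta/2$.

For a chain type, at $\nu=0$,

$$T^x_{j_m}=\kappa_m\theta\,v_{m-1}(1-x_m)+\frac{2\kappa_m}{3\eta_m}\,v_{m+1}(1-x_{m+1}),$$

with the conventions $v_{\ell+1}=\psi(z_s)$ and $x_{\ell+1}=0$. This expression and the norm of its $x$-derivative are at most $3/4$. Its $z$-derivative has norm at most $C_\psi$.

For a sector's firms, $\bar R_{s'}T^x_{s'}$ equals $(1-\eta)\chi(z_s)$ plus part of the sum in (12). When $z\in Z$, the definition of $\bar R_{s'}$ and the inequality $\Delta<k$ show that $T^x_{s'}$ and the norm of its $x$-derivative are at most $1/2$. Its $z$-derivative has norm at most $C_\psi+\max_{[0,1]}|\chi'|$.

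Since $T\ge0$ everywhere, taking $\nu$ small now gives (b), (c) and the bound on the mass of the fringe. ■

Step 3 also shows that $T$ is smooth on a full neighborhood of any point of $\mathcal B$ with $z\in(0,1)^d$.

**Proof of Proposition 2.** The admissible functions form a linear space. Its $C^1$ closure contains every partial derivative of $1/(1+p\cdot u)$ with respect to $p$ at $p=0$, since these are limits of one-sided difference quotients. The closure thus contains all monomials in $u$, and hence all $C^1$ functions on $[\psi(0),1]^d$.

Decrease $\delta$ so that $G(Z)\subset[2\delta,1-2\delta]^d$. Because $\psi$ is a diffeomorphism, we can choose admissible $L_s$ such that $\chi(z_s)+L_s(\psi(z))$ is within $\delta/2$ of $G_s$ on $Z$, in value and in derivative. Choose $\mu\in(0,1)$ with $\mu C_1\le\delta$. Apply Lemma B.1 with accuracy $\mu\delta/2$, and replace the coordinates $x$ by $\mu x$. With $K=\mathcal B\cap\{z\in Z\}$, this gives part 2 and $T(K)\subset K$. As $K$ is convex, it is forward invariant.

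A solution starting from $R(0)\ge0$ satisfies $0\le R(\tau)\le e^{-\tau}R(0)+\frac34\bar R$, so it eventually remains in $\mathcal B$. On $\mathcal B$, Lemma B.1(b) gives $T^z_s\ge\delta$ everywhere, and $T^z_s\le1-\delta$ when $z_s\ge0$. Thus $\dot z_s\ge\delta$ when $z_s\le0$, and $\dot z_s\le-\delta$ when $z_s\ge1$. Part 1 follows. ■

**Proof of Theorem 1.** Choose $c>0$ so small that $G(z)=z+cg(z)$ maps $Z$ into $(0,1)^d$ and $c\|Dg\|\le1/30$. Apply Proposition 2 with $\delta=\min\{1/30,\ c\varepsilon/2,\ \varepsilon\}$.

Extend $F=T^z-z$ and $H=T^x$ from $K$ to the whole space by composing them with the projection onto $K$. On $K$, equation (7) is $\dot z=F$, $\dot x=H-x$. With $a=1/15$, the map $F$ is $a$-Lipschitz in each argument. The map $H$ takes values in $X$, and it is $a$-Lipschitz in $z$ and $\frac45$-Lipschitz in $x$.

We construct $h$ by the Lyapunov–Perron method. For a 1-Lipschitz map $h:\mathbb R^d\to X$, let $\zeta^h_\tau$ be the flow of $\dot z=F(z,h(z))$, and define

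$$(\Gamma h)(z)=\int_0^\infty e^{-\tau}H\big(\zeta^h_{-\tau}(z),\,h(\zeta^h_{-\tau}(z))\big)\,d\tau\in X .$$

By Gronwall's inequality, $\zeta^h_{-\tau}$ is $e^{2a\tau}$-Lipschitz and

$$\sup\|\zeta^h_{-\tau}-\zeta^{h'}_{-\tau}\|\le\tfrac12(e^{2a\tau}-1)\sup\|h-h'\| .$$

Hence $\Gamma h$ has Lipschitz constant at most $(a+\frac45)/(1-2a)=1$. In the supremum norm, $\Gamma$ is a contraction with modulus

$$\frac45+\Big(a+\frac45\Big)\frac a{1-2a}=\frac{13}{15}.$$

Let $h$ be its fixed point. Along any solution of $\dot z=F(z,h(z))$, the identity $h=\Gamma h$ says that $x=h(z)$ solves $\dot x=H-x$. The graph of $h$ is therefore invariant for the extended system, and its intersection $\mathcal M$ with $K$ is forward invariant for (7).

Set $\tilde g(z)=F(z,h(z))/c$. On $Z$, the difference $c(\tilde g-g)=T^z(z,h(z))-G(z)$ is bounded by $\delta$ and is $2\delta$-Lipschitz. This proves part 1.

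For a solution in $K$, let $D=\|x-h(z)\|$. At any instant, compare it with the solution on $\mathcal M$ that has the same $z$. This shows that the upper right derivative of $D$ is at most $(-1+\frac45+a)D=-\frac2{15}D$. By Proposition 2, $\mathcal M$ therefore attracts bounded subsets of $\{R\ge0\}$ uniformly. It thus contains every compact invariant subset of $\{R\ge0\}$, including every equilibrium. This proves part 2.

By Lemma 2 and Fact A, the limit set of $R_t$ is almost surely such a subset, so $R_t$ approaches $\mathcal M$. Hence $T^z(R_t)-z_t-c\tilde g(z_t)\to0$. Applying Fact A to the $z$-coordinates of (6) shows that $z_t$ tracks (8). The statement about unemployment follows from Lemma 2 and the bound $|\bar u_s-\psi(z_s)|\le\delta$ on $K$. ■

**Proof of Theorem 2.** In this proof $|\cdot|$ is the Euclidean norm.

*Step 1: the vector field.* Put $\zeta=z-(\frac12,\frac12)$, $\zeta^\perp=(-\zeta_2,\zeta_1)$ and $\Lambda=\operatorname{diag}(1,2)$. Let

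$$g(z)=\big(\tfrac1{16}-|\zeta|^2\big)\Lambda\zeta+\tfrac12|\zeta|^2\zeta^\perp .$$

Where $\zeta_s=\pm\frac12$ we have $\pm g_s\le-|\zeta|^2/8$, so $g$ points inward. For $\zeta\ne0$, the product $\zeta\cdot g$ has the sign of $\frac14-|\zeta|$. Also

$$\zeta^\perp\cdot g=\big(\tfrac1{16}-|\zeta|^2\big)\zeta_1\zeta_2+\tfrac12|\zeta|^4>0\quad\text{when }|\zeta|\ge\tfrac15 .$$

At the center $Dg=\Lambda/16$, so $g$ is strongly monotone on some disc $|\zeta|\le r<\frac15$.

Apply Theorem 1 with $\varepsilon$ small. Then $\tilde g$ is strongly monotone on that disc, and within $Z$:

- $\zeta\cdot\tilde g>0$ for $r\le|\zeta|\le\frac15$;
- $\zeta\cdot\tilde g<0$ for $|\zeta|\ge\frac3{10}$;
- $\zeta^\perp\cdot\tilde g>0$ on the annulus $\frac15\le|\zeta|\le\frac3{10}$.

Consequently $\tilde g$ has exactly one zero $z^*$ in $Z$. It lies in the disc and tends to the center as $\varepsilon\to0$. The equilibrium $R^*=(z^*,h(z^*))$ is therefore unique. Every other solution of (8) in $Z$ enters the annulus, which is a trapping region. So the annulus contains an attractor whose basin includes $Z\setminus\{z^*\}$.

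By Fact A, almost surely either $R_t\to R^*$ or the limit set of $z_t$ is an invariant subset of the annulus. In the second case no limit point of $R_t$ is a fixed point of $T$. Moreover, every orbit in the annulus circles the center, so the limit set has points with $z_s\le\frac3{10}$ and points with $z_s\ge\frac7{10}$. For small $\varepsilon$ this gives the inequalities of part 1. It remains to prove part 2 and to show that $\Pr(R_t\to R^*)=0$.

*Step 2: linearization.* Let $J_{11},J_{12},J_{21},J_{22}$ be the blocks of $DT(R^*)-\mathrm{Id}$ in the coordinates $(z,x)$. We have

$$\|J_{11}\|\le\tfrac1{15},\qquad\|J_{12}\|,\|J_{21}\|\le\delta\le\tfrac1{30},\qquad\|e^{\tau J_{22}}\|\le e^{-\tau/5}.$$

The map

$$\Sigma\mapsto\int_0^\infty e^{-\tau J_{11}}(\Sigma J_{21}\Sigma-J_{12})e^{\tau J_{22}}\,d\tau$$

is thus a contraction of the ball $\|\Sigma\|\le1$. Its fixed point solves $J_{11}\Sigma-\Sigma J_{22}=\Sigma J_{21}\Sigma-J_{12}$.

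In the coordinates $(z-\Sigma x,x)$ the Jacobian is therefore block triangular. One diagonal block is $J_{22}+J_{21}\Sigma$, which is stable because $\frac45+\delta<1$. The other is

$$M^*=J_{11}-\Sigma J_{21}=c\big(\Lambda/16+o(1)\big)\quad\text{as }\varepsilon\to0 .$$

For small $\varepsilon$, $M^*$ has a positive definite symmetric part and two distinct positive eigenvalues. This proves part 2.

By the stable manifold theorem, the local stable manifold of $R^*$ is a smooth graph $z=\hat z(x)$, with derivative $\Sigma$ at $R^*$. Let $U=z-\hat z(x)$. Along (7), $\dot U$ vanishes where $U=0$. So $\dot U=M(R)U$, with $M$ continuous and $M(R^*)=M^*$. Fix a small closed ball $\mathcal N$ about $R^*$ on which $M$ has a positive definite symmetric part.

*Step 3: escape.* We adapt the two-stage argument of Pemantle (1990). Enlarge $e_t$ to a suitable multiple of $e_t+\gamma_{t+1}$. For large $t$ and $R_t\in\mathcal N$, Taylor's formula and (6) give

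$$U_{t+1}=(\mathrm{Id}+\hat\gamma_{t+1}M_t)U_t+\hat\gamma_{t+1}(\xi'_{t+1}+\rho'_t),\qquad|\rho'_t|\le e_t,\tag{13}$$

where $M_t=M(R_t)$ and $\xi'_{t+1}=DU(R_t)\xi_{t+1}$. By the choice of $\mathcal N$, $|(\mathrm{Id}+\hat\gamma_{t+1}M_t)U_t|\ge|U_t|$.

The noise is nondegenerate. The belief $R_1$ of the workers of sector 1 enters only $z_1$, so $\partial U/\partial R_1=(1,0)$. Each of their observations is a within-sector meeting with probability at least $\alpha/2$. The surplus of such a meeting has variance bounded away from zero on $\mathcal N$. Since samples are independent across types, $E_t|\xi'_{t+1}|^2\ge c_0$ for some $c_0>0$.

Let $\mathcal E_n$ be the event that $R_t\in\mathcal N$ for all $t\ge n$ and $R_t\to R^*$. Fix a large $n$ and condition on the history $\mathcal F_n$ that determines $R_n$. If beliefs leave $\mathcal N$, continue $U_t$ artificially by (13), with $M_t=0$, $\rho_t'=0$ and independent bounded mean-zero noise of variance $c_0$. This changes nothing on $\mathcal E_n$.

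Put $\sigma_n^2=\sum_{t>n}\hat\gamma_t^2$. Then $\hat\gamma_{t+1}\le\sigma_n$ for $t\ge n$, and the Cauchy–Schwarz inequality gives

$$\sum_{t\ge n}\hat\gamma_{t+1}e_t=o(\sigma_n).\tag{14}$$

Below, $C$ denotes constants that do not depend on $n$.

Let $t^*$ be the first $t\ge n$ with $|U_t|^2\ge c_0\sigma_n^2/2$, and let $\pi=\Pr(t^*=\infty\mid\mathcal F_n)$. If $t^*=n$, then $\pi=0$. Otherwise $|U_t|\le C\sigma_n$ for $n\le t\le t^*$, and for $t<t^*$,

$$E_t|U_{t+1}|^2\ge|U_t|^2+c_0\hat\gamma_{t+1}^2-C\sigma_n\hat\gamma_{t+1}e_t .$$

Summing up to the stopping time and using (14), we obtain

$$c_0\pi\sigma_n^2-o(\sigma_n^2)\le\tfrac12c_0\pi\sigma_n^2+C(1-\pi)\sigma_n^2 .$$

So $\pi$ is bounded away from one, uniformly in large $n$.

Now suppose $t^*<\infty$. Let $m_t$ be a unit vector in the direction of $(\mathrm{Id}+\hat\gamma_{t+1}M_t)U_t$, or a fixed unit vector if this vanishes. By (13),

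$$|U_{t+1}|\ge|U_t|+\hat\gamma_{t+1}\,m_t\cdot\xi'_{t+1}-\hat\gamma_{t+1}e_t .$$

Given $\mathcal F_{t^*}$, the sum $\sum_{t\ge t^*}\hat\gamma_{t+1}m_t\cdot\xi'_{t+1}$ has mean zero and variance at most $C\sigma_n^2$. If $U_t\to0$, then by (14) this sum is at most $-\frac12\sqrt{c_0}\,\sigma_n$ for large $n$. By Cantelli's inequality, that has probability at most $C/(C+c_0/4)<1$.

Hence there is $p_0>0$ such that $\Pr(\mathcal E_n\mid\mathcal F_n)\le1-p_0$ for all large $n$. The events $\mathcal E_n$ increase with $n$, so $\Pr(\mathcal E_m\mid\mathcal F_n)\le1-p_0$ for each $m$ and all large $n$. Lévy's zero–one law gives $\Pr(\mathcal E_m)=0$. The union of these events is $\{R_t\to R^*\}$. ■

## Appendix C: Proofs of results in Section 5

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following hold.

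- A NOT gate outputs $1$ if its input is $0$, and $0$ if its input is $1$.
- A NOR gate outputs $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.

Finding a solution is PPAD-complete, even when every node has in-degree and out-degree at most two and total degree at most three (Deligkas, Fearnley, Hollender and Melissourgos, 2022, Corollary 2.3).

**Proof of Theorem 3.** *Membership.* The map $T$ sends $[0,\Delta\bar y]^I$ into itself, and its Lipschitz constant there is at most exponential in the input size. It can be evaluated to any number of bits in polynomial time by iterating the contraction in Lemma 1. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2).

*Hardness.* Let $b(u)$ be the affine function of $1/(1+\theta u/2)$ with $b(u^\circ)=0$ and $b(1)=1$. Here $u^\circ\in(\psi(0),1)$ is rational and so close to $\psi(0)$ that $b(\psi(0))\ge-\frac14$. Then $b(\psi(z_s))$ lies in $[-\frac14,1]$. It is at most $0$ when $z_s\le0$, and it equals $1$ when $z_s\ge1$.

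Given an instance, create a sector for each node. Put $K_0=\Delta+2$, and assign to each output node the following admissible function of its inputs $r$ and $\hat r$.

| Gate | $L_s(u)$ |
|---|---|
| NOT | $4K_0\big(\frac12-b(u_r)\big)$ |
| NOR | $4K_0\big(\frac12-b(u_r)-b(u_{\hat r})\big)$ |
| PURIFY, first output | $4K_0\big(b(u_r)-\frac14\big)$ |
| PURIFY, second output | $4K_0\big(b(u_r)-\frac34\big)$ |

Carry out the construction of Lemma B.1 with $\delta=\frac12$, requiring only (a) and (b). Each sector is linked to at most three chains, so each type has contact with at most four others.

The coefficients come from a fixed finite set. By (11), the chain lengths can therefore be fixed independently of the instance. The numbers $Y_m$, $Y^*$, $\underline y_s$, $\bar R_s$ and $\bar z$ then also range over a fixed finite set. Each coordinate of $T$ has a bounded number of terms, and the Lipschitz constant in Lemma 1 does not depend on the number of types. So the $O(\nu)$ errors in Steps 3 and 4 are uniform, and one rational $\nu$ serves for all instances. The economy can thus be written down in polynomial time, and all its parameters come from a fixed finite set of rationals.

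Choose the constant $\varepsilon$ so that $\varepsilon\bar y\le\min\{\frac14,\ \min_i\bar R_i/20\}$ in all these economies. Let $R$ be an $\varepsilon$-equilibrium. By (a), $R\in\mathcal B$. By (b) and the bound $|T^z_s-z_s|\le\frac12$,

$$|z_s-\chi(z_s)-L_s(\psi(z))|\le1 .$$

If $L_s\ge K_0$, then $z_s\ge1$. If $L_s\le-K_0$, then $z_s\le0$, since $z_s>0$ would imply $z_s\le\Delta/4-K_0+1<0$.

Assign to node $s$ the value $0$ if $z_s\le0$, the value $1$ if $z_s\ge1$, and $\bot$ otherwise. For NOT and NOR gates, $L_s\ge2K_0$ when all inputs are $0$, and $L_s\le-K_0$ when some input is $1$.

For a PURIFY gate, input $0$ makes both functions at most $-K_0$, and input $1$ makes both at least $K_0$. For an arbitrary input, either $b\ge\frac12$ and the first output is $1$, or $b\le\frac12$ and the second output is $0$. The assignment is therefore a solution. ■

**Proof of Corollary 1.** Given a Pure-Circuit instance, simulate the process in the economy just constructed. In each period, convert beliefs into an assignment and check the gates. With probability at least $1/2$, this finds a solution in polynomial time. ■
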